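# A SHORT CONVERGENCE PROOF FOR DUAL VARIABLE METRIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Han's theorem on the local Q-superlinear convergence of dual variable metric algorithms for constrained optimization. The hypotheses are Han's: Lipschitz continuous second derivatives, the Jacobian uniqueness condition, and a Hessian of the Lagrangian that is non-singular for Greenstadt's update and positive definite for the BFGS update. The starting point and the symmetric starting matrix must be close to the solution and to the inverse Hessian. We show that one function of the current point and matrix drops in each iteration by at least half the square of the error ratio. This gives the existence of the iterates, their convergence and the superlinear rate together. Neither a preliminary linear convergence theorem nor a characterization of superlinear convergence is needed.

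## 1. Introduction

In the algorithms of Han [10], the multipliers of a nonlinear program are estimated from a quadratic program whose only constraints are sign constraints. The matrix in this program approximates the inverse Hessian of the Lagrangian and is revised by a variable metric update. The main result of [10], Theorem 5.4, asserts local Q-superlinear convergence to a Kuhn-Tucker triple satisfying the Jacobian uniqueness condition. It assumes Lipschitz continuous second derivatives, a good starting point and matrix, and a Hessian that is non-singular (Greenstadt's update) or positive definite (the BFGS update).

The usual proof of such a theorem has three stages [4, 5]. A bound on the deterioration of the matrices gives linear convergence, by a joint induction on points and matrices. Linear convergence is then used to show that the matrices become accurate along the steps. Finally, a separate criterion turns this accuracy into a superlinear rate.

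We replace the three stages by one inequality,

$$V_{k+1}\le V_k-\tfrac12\rho_k^2 .$$

Here $\rho_k$ bounds the ratio of successive errors, and $V_k$ is a weighted sum of the error in the point and the squared error in the matrix. The inequality keeps the iteration near the solution and shows that $\sum\rho_k^2<\infty$. Its proof concerns a single iteration and uses only calculus and linear algebra.

Section 2 recalls the algorithm and discusses earlier work. Section 3 estimates one step. Section 4 derives the inequality from a condition on the update. Section 5 verifies this condition and concludes with Han's theorem. Comments follow in Section 6.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Gradients are columns. As in [10], $LC^2[x^*]$ is the class of functions with Lipschitz continuous second derivatives near $x^*$. A sequence converges Q-superlinearly to $z^*$ if $\|z^{k+1}-z^*\|\le\theta_k\|z^k-z^*\|$ with $\theta_k\to0$.

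## 2. Algorithm

Let $f$, $g$, $h$ map $R^n$ into $R$, $R^m$, $R^q$. The problem is

$$(P)\qquad \min_x f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0 .$$

Put $c=(g,h)$, $\lambda=(u,v)\in R^{m+q}$, $z=(x,\lambda)$ and $L(z)=f(x)+\lambda^Tc(x)$. For a symmetric matrix $A$, the subproblem $DQ(x,A)$ is

$$\min_\lambda\ \tfrac12\nabla_xL(x,\lambda)^TA\,\nabla_xL(x,\lambda)-\lambda^Tc(x)\quad\text{s.t.}\quad u\ge0. \tag{2.1}$$

**Definition 2.1.** We call $\bar z=(\bar x,\bar\lambda)$ a *z-solution* of $DQ(x,A)$ when $\bar\lambda$ satisfies the Kuhn-Tucker conditions of (2.1) and

$$\bar x=x-A\nabla_xL(x,\bar\lambda). \tag{2.2}$$

**Algorithm.**

Step 1. Choose $z^0$ and a symmetric matrix $A_0$, and put $k=0$.

Step 2. Among the z-solutions of $DQ(x^k,A_k)$, let $z^{k+1}$ be one nearest to $z^k$.

Step 3. If $x^{k+1}\ne x^k$, form $A_{k+1}$ by an update. Otherwise put $A_{k+1}=A_k$. Increase $k$ by one and return to Step 2. □

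The updates are given in Section 5. We omit the stopping test. Lemma 3.2 shows that, locally, the second case of Step 3 occurs only when the solution has been reached. The matrix $A$ may be indefinite, so (2.1) may have several Kuhn-Tucker points, and the choice in Step 2 has to be accounted for.

Parts of the analysis in [10] have since been generalized or shortened. Josephy [12] and Bonnans [2] treat quasi-Newton methods for generalized equations and variational inequalities. Boggs, Tolle and Wang [1] characterize superlinear convergence under equality constraints, and Stoer and Tapia [18] derive that characterization briefly. Such characterizations leave convergence and the behavior of the update to be proved separately.

Closest to our argument are the Frobenius norm analyses of Jin and Mokhtari [11], for unconstrained minimization, and of Lin, Ye and Zhang [14], for Broyden's methods for equations. Both prove linear convergence first and then pass to a superlinear rate.

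Several of our ingredients are known.

- The reduction to the active constraints is classical; see Fiacco and McCormick [6] and Robinson [15].
- The projection estimate (5.5) goes back to Broyden, Dennis and Moré [4]; see also [11, Lemma 3.3].
- Comparing an update with the one built from the exact Hessian is a standard device, used for example in [7].
- Sums of a matrix error and an iterate error are used, for other updates, by Rodomanov and Nesterov [16] and by Kumada, Marumo and Takeda [13, Section 6.3]. In [13] the decrease of the sum is deduced from a previously proved linear rate.

The step we have not seen elsewhere is (4.4), which makes such a sum decrease by a multiple of the squared error ratio without any prior rate.

## 3. Convergence Estimates

Let $z^*=(x^*,\lambda^*)$ be a Kuhn-Tucker triple of (P). Let $J=\{i:c_i(x^*)=0\}$, which includes all the equality constraints. Then $\lambda_i^*=0$ for $i\notin J$. Let $N(x)$ be the matrix with columns $\nabla c_i(x)$, $i\in J$, and put $H=\nabla_{xx}L(z^*)$.

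**Definition 3.1.** The *Jacobian uniqueness condition* holds at $z^*$ when

(a) $\lambda_i^*>0$ for all $i\in J$ with $i\le m$;

(b) the columns of $N(x^*)$ are linearly independent;

(c) $\sigma^TH\sigma>0$ whenever $\sigma\neq0$ and $N(x^*)^T\sigma=0$. □

*For the rest of the paper we assume that this condition holds, that $f,g,h\in LC^2[x^*]$, and that $H$ is non-singular.*

We study one iteration $(z,A)\mapsto(\bar z,\bar A)$, where $A$ is symmetric and $(z,A)$ is an arbitrary pair in a sufficiently small neighborhood of $(z^*,H^{-1})$. All constants in $O(\cdot)$ are uniform on this neighborhood. We write

$$e=\|z-z^*\|,\quad \bar e=\|\bar z-z^*\|,\quad \xi=x-x^*,\quad s=\bar x-x,\quad E=A-H^{-1}.$$

The error of the matrix along the step is measured by

$$t=\|EHs\|/\|s\|\qquad(t=0\text{ if }s=0).$$

**Lemma 3.2.** For $(z,A)$ near $(z^*,H^{-1})$, exactly one z-solution $\bar z$ of $DQ(x,A)$ is nearest to $z$. It satisfies

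$$\|s\|+\bar e=O(\|\xi\|), \tag{3.1}$$

$$\bar e=O\big((t+\|\xi\|)\,\|\xi\|\big). \tag{3.2}$$

If $s=0$, then $\bar z=z^*$.

**Proof.** Consider any $\bar z$, and put $\ell=c(x)+\nabla c(x)^Ts$. If (2.2) holds, the gradient of the objective of (2.1) at $\bar\lambda$ is $-\ell$. Hence $\bar z$ is a z-solution if and only if (2.2) holds and

$$\min\{\bar\lambda_i,-\ell_i\}=0\quad(i\le m),\qquad \ell_i=0\quad(i>m). \tag{3.3}$$

By (a) and continuity, there is a ball $\Omega$ about $z^*$, of radius $r>0$, with the following property. If $z,\bar z\in\Omega$, then $\bar\lambda_i>0$ for $i\in J$, $i\le m$, and $\ell_i<0$ for $i\notin J$. For such points, (3.3) says exactly that $\ell_J=0$ and that $\bar\lambda_i=0$ for $i\notin J$. Thus, with $\mu=\bar\lambda_J-\lambda_J^*$, a point $\bar z\in\Omega$ is a z-solution if and only if $\bar\lambda$ vanishes outside $J$ and

$$K\begin{pmatrix}s\\ \mu\end{pmatrix}=-\begin{pmatrix}\nabla_xL(x,\lambda^*)\\ c_J(x)\end{pmatrix},\qquad K=\begin{pmatrix}A^{-1}&N(x)\\ N(x)^T&0\end{pmatrix}. \tag{3.4}$$

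Let $K^*$ be the value of $K$ at $(x^*,H^{-1})$. If $K^*(\sigma,\nu)=0$, then $N(x^*)^T\sigma=0$ and $\sigma^TH\sigma=-\sigma^TN(x^*)\nu=0$. So $\sigma=0$ by (c), and then $\nu=0$ by (b). Hence $K^*$ is non-singular, and $K^{-1}$ exists and is bounded nearby.

By Taylor's formula the right side of (3.4) is $-K^*(\xi,0)+O(\|\xi\|^2)$. So (3.4) has a unique solution, and $(s,\mu)=O(\|\xi\|)$. The corresponding point $\bar z$ has $\bar e=\|(\xi+s,\mu)\|$, which gives (3.1).

For small $e$ this point lies in $\Omega$, and so it is the only z-solution there. Its distance from $z$ is $O(e)$, while points outside $\Omega$ are at distance at least $r-e$ from $z$. It is therefore the unique nearest z-solution.

Since $N(x)-N(x^*)=O(\|\xi\|)$, equation (3.4) also gives

$$K^*\begin{pmatrix}\xi+s\\ \mu\end{pmatrix}=(K^*-K)\begin{pmatrix}s\\ \mu\end{pmatrix}+O(\|\xi\|^2)=\begin{pmatrix}(H-A^{-1})s\\ 0\end{pmatrix}+O(\|\xi\|^2).$$

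Here $(H-A^{-1})s=A^{-1}EHs=O(t\|\xi\|)$, and (3.2) follows. Finally, if $s=0$, then $\|\xi\|\le\bar e=O(\|\xi\|^2)$. For small $\xi$ this forces $\xi=0$ and $\bar e=0$. □

## 4. Superlinear Rate of Convergence

Fix a symmetric non-singular matrix $M$, and put

$$p(A)=\|M(A-H^{-1})M\|_F^2 .$$

By (3.2), a step near the solution can be poor only if $t$ is not small. The next theorem shows that it suffices for the update to reduce $p$ in that case.

**Theorem 4.1.** Suppose there is a constant $\gamma>0$ such that, for all $(z,A)$ near $(z^*,H^{-1})$, Step 3 yields a symmetric matrix $\bar A$ with

$$p(\bar A)\le p(A)-\gamma t^2+O(e). \tag{4.1}$$

Then there are $\delta,C>0$ with the following property. If $A_0$ is symmetric and

$$\Delta:=\|z^0-z^*\|+\|A_0-H^{-1}\|^2\le\delta,$$

then all the iterates exist, and there are numbers $\rho_k\ge0$ with

$$\|z^{k+1}-z^*\|=\rho_k\|x^k-x^*\|,\qquad \sum_{k=0}^\infty\rho_k^2\le C\Delta. \tag{4.2}$$

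In particular, $z^k$ converges Q-superlinearly to $z^*$.

**Proof.** Put $\rho=\bar e/\|\xi\|$. If $\xi=0$, then $\bar e=0$ by (3.1), and we put $\rho=0$. In both cases $\bar e=\rho\|\xi\|\le\rho e$.

By (3.2), $\rho^2=O(t^2+e)$. Eliminating $t^2$ by (4.1), we obtain constants $a,b>0$ such that

$$\rho^2\le a\,\big(p(A)-p(\bar A)\big)+be \tag{4.3}$$

on a neighborhood $U$ of $(z^*,H^{-1})$ in which the iteration is defined. Let

$$V(z,A)=a\,p(A)+2b\,\|z-z^*\|,$$

and choose $\eta\in(0,1]$ so small that $\{V\le\eta\}\subset U$. If $V(z,A)\le\eta$, then $be\le\frac12$. Using (4.3), $\bar e\le\rho e$ and $1-2\rho\ge-\rho^2$, we get

$$V(z,A)-V(\bar z,\bar A)\ \ge\ \rho^2+be\,(1-2\rho)\ \ge\ (1-be)\,\rho^2\ \ge\ \tfrac12\rho^2. \tag{4.4}$$

An iteration started in $\{V\le\eta\}$ therefore stays there and is defined for all $k$. Summing (4.4) gives $\sum\rho_k^2\le2V(z^0,A_0)$. Choose a constant $C$ with $2V(z^0,A_0)\le C\Delta$ for all starting pairs, and put $\delta=2\eta/C$. This proves (4.2).

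It follows that $\rho_k\to0$ and $\|z^{k+1}-z^*\|\le\rho_k\|z^k-z^*\|$. So $z^k\to z^*$ Q-superlinearly. □

## 5. Updates

For $s\ne0$, let $y=\nabla_xL(\bar x,\bar\lambda)-\nabla_xL(x,\bar\lambda)$. The updates in Han's theorem are

$$\bar A=A+\frac{(s-Ay)d^T+d(s-Ay)^T}{d^Ty}-\frac{y^T(s-Ay)}{(d^Ty)^2}\,dd^T. \tag{5.1}$$

The choice $d=s$ is the BFGS update and defines *Algorithm D1*. The choice $d=y$ is Greenstadt's update [8] and defines *Algorithm D2*. Formula (5.1) preserves symmetry.

By (3.1), the points $(x+\tau s,\bar\lambda)$ with $0\le\tau\le1$ are within $O(e)$ of $z^*$. Since $\nabla_{xx}L$ is Lipschitz continuous near $z^*$,

$$y=\int_0^1\nabla_{xx}L(x+\tau s,\bar\lambda)\,s\,d\tau=Hs+O(e\|s\|). \tag{5.2}$$

**Lemma 5.1.** Suppose that $d$ is chosen so that

$$d=M^{-2}y+O(e\|s\|). \tag{5.3}$$

Then, for $(z,A)$ near $(z^*,H^{-1})$, Step 3 with the update (5.1) is well defined, and (4.1) holds with a fixed $\gamma>0$.

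**Proof.** If $s=0$, then $\bar A=A$ and $t=0$, so (4.1) holds. Otherwise divide $s$, $y$ and $d$ by $\|s\|$. This changes neither (5.1) nor $t$, so we may assume that $\|s\|=1$.

By (5.2) and (5.3), the pair $(y,d)$ is within $O(e)$ of

$$(\hat y,\hat d)=(Hs,\ M^{-2}Hs),\qquad\text{and}\qquad \hat d^T\hat y=\|M^{-1}Hs\|^2\ge\|H^{-1}M\|^{-2}.$$

For small $e$, therefore, the denominator $d^Ty$ is uniformly bounded away from zero on the segment joining the two pairs. In particular $\bar A$ is defined.

Now $p(\bar A)$ is a polynomial in the bounded variables $A,s,y,d$, divided by a power of $d^Ty$. Its derivatives are thus uniformly bounded on that segment. If $\hat A$ denotes (5.1) formed with $(\hat y,\hat d)$, the mean value theorem gives

$$p(\bar A)=p(\hat A)+O(e). \tag{5.4}$$

Since $s-A\hat y=-E\hat y$, formula (5.1) factors as

$$\hat A-H^{-1}=\Big(I-\frac{\hat d\hat y^T}{\hat d^T\hat y}\Big)\,E\,\Big(I-\frac{\hat y\hat d^T}{\hat d^T\hat y}\Big).$$

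Let $w$ be the unit vector in the direction of $M\hat d=M^{-1}\hat y$. Put $P=I-ww^T$ and $X=MEM$. The factorization becomes $M(\hat A-H^{-1})M=PXP$. As $P$ is an orthogonal projection, Pythagoras' theorem gives

$$p(\hat A)=\|PXP\|_F^2\le\|XP\|_F^2=p(A)-\|Xw\|^2. \tag{5.5}$$

Finally,

$$t=\|M^{-1}XM^{-1}\hat y\|\le\|M^{-1}\|\,\|M^{-1}H\|\,\|Xw\|.$$

So (5.4) and (5.5) give (4.1) with $\gamma=(\|M^{-1}\|\,\|M^{-1}H\|)^{-2}$. □

We now obtain Theorem 5.4 of [10], together with the bound (4.2).

**Theorem 5.2.** Let the Jacobian uniqueness condition hold at a Kuhn-Tucker triple $z^*$ of (P), let $f,g,h\in LC^2[x^*]$, and let $H=\nabla_{xx}L(z^*)$ be non-singular. For every $z^0$ close enough to $z^*$ and every symmetric $A_0$ close enough to $H^{-1}$, the iterates of Algorithm D2 exist, satisfy (4.2), and converge Q-superlinearly to $z^*$. If $H$ is positive definite, the same is true of Algorithm D1.

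**Proof.** By Lemma 5.1 and Theorem 4.1, we need only check (5.3). For D2 take $M=I$; then $d=y=M^{-2}y$. For D1 take $M=H^{1/2}$; then (5.2) gives $d=s=M^{-2}y+O(e\|s\|)$. □

## 6. Comments

(1). Two points concern the wording of Theorem 5.4 in [10]. Its last sentence names D2 a second time, but its proof shows that D1 is meant. Also, the symmetry of $A_0$ is tacit there. It is required by Lemma 5.2 and Theorem 4.3 of [10], on which that proof rests.

(2). The argument also proves Theorem 5.3 of [10]. Under our standing assumptions, that theorem allows any $d$ satisfying

$$\|Md-M^{-1}y\|\le\kappa\max\{e,\bar e\}\,\|M^{-1}y\|,$$

where the constant $\kappa$ and the symmetric non-singular matrix $M$ are fixed. By (3.1) and (5.2), $\bar e=O(e)$ and $y=O(\|s\|)$. So this condition implies (5.3), and Lemma 5.1 and Theorem 4.1 apply.

(3). Under the hypotheses of Theorem 5.2, (4.2) shows that $x^k$ by itself converges Q-superlinearly. The inequality of the arithmetic and geometric means, applied to $\rho_0^2,\dots,\rho_{k-1}^2$, also gives

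$$\|z^k-z^*\|\le(C\Delta/k)^{k/2}\,\|x^0-x^*\|\qquad(k\ge1).$$

Bounds of this form, and this way of deriving them, are known for equations and for unconstrained problems; see [3, 9, 11, 14, 17].

(4). The proof in [10] passes through thirteen preliminary statements, four of which are quoted from other sources. The savings here are as follows.

- The linear system (3.4) replaces the contraction mapping argument of Han's Theorem 3.7. It also gives the directional estimate (3.2), so the rate criteria of his Section 4 are not needed.
- By scale invariance, the update has to be computed only for $y=Hs$, where it is a projection. This replaces the matrix estimate that he quotes as Lemma 5.2.
- Inequality (4.4) replaces the joint induction of his Theorem 3.10, the sequence lemma that he quotes as Lemma 5.1, and the second induction and limit argument of his Theorem 5.3. It also removes the linear convergence stage that remains in the later analyses [11, 14].
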